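\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\ft}{\tilde f}

\title{Stratified adaptive sampling without variance estimates:\\ an instance-wise oracle bound for derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling methods try to spend, at each iterate, only as many Monte Carlo (MC) samples as the next step needs. Under stratification that number depends on an unknown rate of error decay. We give a derivative-free trust-region scheme that estimates no variance and uses no problem constant, apart from a range of radii that enters logarithmically. We compare it, instance by instance, with an informed descent method that is told the valid model radius at every point and the noise level on and above the current sublevel set. For any continuously differentiable objective whose noise has a finite moment of order $p>1$, the output is nearly stationary once the budget exceeds the worst-case cost of the informed method, multiplied by logarithmic factors and the inverse failure probability. In contrast, knowing when to stop has a polynomial price. With an $L$-Lipschitz gradient and a known variance bound $\sigma^2$, certifying $\epsilon$-stationarity in dimension $d$ adds order $d\sigma^2L^2\epsilon^{-4}$ samples, up to logarithms. For small $\epsilon$ this many are necessary, even on a noiseless quadratic.
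\end{abstract}

{\it Keywords:} Stochastic optimization, Stratified sampling, Adaptive sampling, Derivative-free optimization, Oracle inequality, Sequential stopping.

\section{Introduction}\label{sec:intro}
\noindent
Many objectives in simulation, engineering, and finance can only be estimated by MC sampling, with no access to derivatives. The cost of minimizing them is governed by the sample sizes. Too few samples produce wrong steps and too many waste the budget. The right number changes as the search moves between steep and flat, or noisy and quiet, regions.

Stochastic trust-region methods choose this number in one of two ways. Some require the estimates to be accurate with a prescribed probability, which is arranged through a known bound on the noise \citep{blanchet,jin}. The ASTRO-DF family instead samples until an estimated standard error falls below a power of the trust-region radius \citep{astro,ha}. Recently, \citet{amici} combined this rule with stratification in the SASTRO-DF algorithm and obtained better complexity exponents when the noise has low dimension.

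Their analysis exposes a basic difficulty. With stratification the error decays at a rate that depends on the regularity of the integrand. SASTRO-DF must be told this rate, since its two tuning parameters are set separately for each of five classes of problems. Its accuracy guarantee then comes from a floor on the sample size, and not from the observed variance. This is natural, because a sample that has missed a rare event looks like a sample from a quiet problem \citep{bahadur}. Finite-sample confidence intervals for randomized quasi-MC suffer from the same obstacle \citep{jain}.

In this work we show that the goal of adaptive sampling can nevertheless be reached, in the sense of an oracle inequality, without ever deciding whether an estimate is accurate.

\subsection{Applications}
The results are meant for problems whose regularity is unknown or depends on the decision. In portfolio problems with options, for example, the kinks and rare losses that matter change with the holdings. In simulation models the number of random inputs that influence the output is seldom known. In model fitting the noise may vanish as the fit improves. We also allow the input distribution to depend on the decision vector.

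The rest of this section states the problem and the contributions. Section \ref{sec:prelim} defines the estimators and the informed method. Section \ref{sec:nest} presents and analyzes the algorithm. Section \ref{sec:impl} treats open-ended runs and stopping, and Section \ref{sec:concl} concludes.

\subsection{Problem Statement}
We seek a nearly stationary point of
\[
 f(\theta)=\EE[F(\theta,U)],\qquad \theta\in\RR^d,\qquad U\sim\mathrm{Unif}(0,1]^q,
\]
starting from $\theta_0$. An inverse transform map, possibly depending on $\theta$, is absorbed into the measurable function $F$. One sample is one evaluation of $F$ at a chosen pair $(\theta,u)$. We assume no regularity of $F(\cdot,u)$ and use no common random numbers.

Suppose an oracle revealed, at each $\theta$, the largest radius on which a linear model of $f$ is valid and the sample size that resolves the resulting decrease. We ask whether the cost of the method so informed can be attained without the oracle.

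With stochastic gradients, unknown constants can be handled by trying a grid of settings and keeping the run with the smallest estimated gradient \citep{attia,khaled}. With function values only, that last step is itself the problem: a difference quotient needs a step that is small for the unknown curvature and large for the unknown noise. A single setting per run also cannot follow a sample size that changes along the descent.

\subsection{Our Contributions}
We propose a nested stratified trust-region scheme, NEST-DF. Every sample size $2^i$ receives the same share of the budget, and larger sample sizes review the work of smaller ones.

Theorem \ref{thm:main} is the main result. Let $f$ be continuously differentiable and let the error quantiles of the estimator decay geometrically in $i$, as they do under a finite moment of order $p>1$. Let $D(\theta)$ be the decrease attainable at $\theta$ with a valid linear model, and let $dN^*(\rho)$ be the worst-case cost of the informed method at tolerance $\rho$. With $d2^I$ samples, up to logarithmic factors, the output $\hat\theta$ satisfies
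\[
 \PP\{D(\hat\theta)>5\rho\}\le\delta+\frac{5(I+1)N^*(\rho)}{2^I}\qquad\text{for every }\rho>0.
\]
The inputs are $\theta_0$, $I$, $\delta$, and a range of radii. The cost $N^*$ is a sum along the descent, so each region is charged its own sample size. It measures noise over sublevel sets, not at single points, and it can be infinite if the noise grows faster than $f$.

The same algorithm therefore adapts to the effect of stratification, to heavy tails, to the smoothness and \L ojasiewicz exponent of $f$, and to vanishing noise (Corollary \ref{cor:rates}). For a Lipschitz gradient and an error of order $n^{-\alpha}$ with $n$ samples, uniformly in $\theta$, it needs $\tilde\mcO(\epsilon^{-2-2/\alpha})$ samples without knowing $\alpha$. The exponent of SASTRO-DF is $2+3/\alpha$ when $\alpha$ is known. Theorem \ref{thm:stop} then determines, up to logarithms, the additional price of stopping with a guarantee when a Lipschitz constant for $\nabla f$ and a variance bound are known.

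The closest results known to us concern global optimization by hierarchical partitioning, where \citet{bartlett} adapt to unknown smoothness and noise, and \citet{fiegel} to an unknown relation between cost and accuracy. Their costs can be exponential in $d$. Several ingredients of our method are borrowed. The recursion is a multigrid W-cycle, and multilevel trust regions go back to \citet{gratton}. Equal time sharing is due to \citet{luby}, and the exchange of better points between scales appears in \citet{renegar}. Random selection of the output is from \citet{ghadimi}, and the use of concentration on the sphere for central differences is from \citet{shamir}. To our knowledge the instance-wise bound, and the rule that selects an output without a certificate, are new.

\section{Preliminaries}\label{sec:prelim}
\noindent
Throughout, $C$ and $c$ are positive absolute constants and $s_+=\max\{s,0\}$. Fix an odd integer $R$, an integer $K\ge1$, and the set of radii $\mathcal H=\{2^k:k\in\mathbb Z,\ |k|\le K\}$.

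\begin{definition}[Stratified estimator; \citealp{haber}]
Let $\mathfrak U_0=\{(0,1]^q\}$, and obtain $\mathfrak U_{i+1}$ by halving every box of $\mathfrak U_i$ along coordinate $1+(i\bmod q)$. Let $\hat f_i(\theta)$ be the average of $F(\theta,\cdot)$ over $2^i$ independent points, one uniform in each box of $\mathfrak U_i$. The \emph{level-$i$ estimate} $\ft_i(\theta)$ is the median of $R$ fresh copies of $\hat f_i(\theta)$.
\end{definition}

\begin{assumption}\label{ass}
The function $f$ is continuously differentiable. There is an \emph{error profile}, that is, a number $\lambda\in(0,1)$ and finite numbers $\sigma_i(\theta)\ge0$ such that, for all $i\ge0$ and $\theta$,
\[
 \PP\{|\hat f_i(\theta)-f(\theta)|>\sigma_i(\theta)\}\le\tfrac14,\qquad \sigma_{i+1}(\theta)\le\lambda\sigma_i(\theta).
\]
\end{assumption}

The algorithm does not know the profile, so its guarantee holds for the most favorable one.

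\begin{definition}[Trial set]
For a point $w$, a radius $h$, and an orthonormal basis $v_1,\dots,v_d$, let
\[
 \hat g=\sum_{l=1}^d\frac{\ft_i(w+hv_l)-\ft_i(w-hv_l)}{2h}\,v_l .
\]
The trial point is $w-h\hat g/\|\hat g\|$, or $w$ if $\hat g=0$. The set $S_i(w)$ consists of $w$ and the trial points for all $h\in\mathcal H$, each radius being used with $R$ independent uniformly random bases.
\end{definition}

The vector $\hat g$ is the gradient of the diagonal quadratic model used by \citet{amici}, in a rotated basis. The next two definitions appear only in the analysis.

\begin{definition}[Attainable decrease and noise level]
A radius $h\in\mathcal H$ is \emph{valid} at $\theta$ if $\|\nabla f(\theta')-\nabla f(\theta)\|\le\|\nabla f(\theta)\|/16$ whenever $\|\theta'-\theta\|\le h$. Let $D(\theta)$ be $\|\nabla f(\theta)\|$ times the largest valid radius, or $0$ if there is none. With $B=200/(1-\lambda)$, the \emph{noise level at height $t$} is
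\[
 a_i(t)=\sup_{\theta}\big[B\sqrt d\,\sigma_i(\theta)-(f(\theta)-t)_+\big]_+ .
\]
\end{definition}

Thus noise counts in full on the sublevel set $\{f\le t\}$ and is discounted above it. The function $a_i$ is either identically infinite, or nondecreasing and $1$-Lipschitz. Directly from the definition,
\begin{equation}\label{eq:a}
 a_{i+1}(t)\le\lambda a_i(t),\qquad \sigma_i(\theta)\le\frac{a_i(t)+(f(\theta)-t)_+}{B\sqrt d}.
\end{equation}

\begin{definition}[Cost of the informed method]\label{def:oracle}
For $\rho>0$ let
\[
 D_\rho(\theta)=\max\{D(\theta),\rho\},\qquad n_\rho(\theta)=\inf\{2^i:\ a_i(f(\theta))\le D_\rho(\theta)\}.
\]
A finite sequence $\theta_1,\dots,\theta_m$ is a \emph{descent sequence} if
\[
 f(\theta_1)\le f(\theta_0)+\rho,\qquad f(\theta_{k+1})\le f(\theta_k)-D_\rho(\theta_k)/4\quad(k<m).
\]
Let $N^*(\rho)\in[1,\infty]$ be the supremum of $\sum_k n_\rho(\theta_k)$ over all descent sequences.
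\end{definition}

The informed method uses the largest valid radius and the sample size $n_\rho(\theta)$ at each of its $2d$ design points. When $D(\theta)\ge\rho$, the proof of Lemma \ref{lem:event} shows that this gives a decrease of order $D(\theta)$. The quantity $dN^*(\rho)$ is its cost when an adversary chooses each next point subject to such a decrease, and the descent continues past nearly stationary points.

\section{The NEST-DF}\label{sec:nest}
\noindent
NEST-DF with depth $I\ge1$ runs \textsc{Cycle}$(I,\theta_0)$ of Algorithm \ref{alg} and returns its report $\hat\theta$. Given $\delta\in(0,1)$, we take for $R$ the smallest odd integer above $C_0(I+\log(dK/\delta))$, where $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{\textsc{Cycle}$(i,x)$: a level-$i$ cycle with starting point $x$.}\label{alg}
\begin{algorithmic}[1]
\If{$i=0$}
\State Set $x'=x''=r=x$.
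\Else
\State Set $(x',r')=\textsc{Cycle}(i-1,x)$, and then $(x'',r'')=\textsc{Cycle}(i-1,x')$.
\State Toss a fresh fair coin to set the \emph{proposal} $r$ equal to $r'$ or $r''$.
\EndIf
\State Form the \emph{candidates} $\{x',x''\}\cup S_i(x)\cup S_i(r)$.
\State Give each candidate $y$ a fresh \emph{score} $m(y)=\ft_i(y)$. Let $z$ have the least score.
\State If $m(r)-m(x)>m(x)-m(z)$, set $\hat r=x$. Otherwise set $\hat r=r$.\label{line:report}
\State \textbf{output:} the \emph{end point} $z$ and the \emph{report} $\hat r$.
\end{algorithmic}
\end{algorithm}

The cycles form a binary tree with $2^{I-i}$ nodes at level $i$. Starting from the root and following the coins gives a random branch, which we call the \emph{selected path}. End points carry the descent forward. Reports carry a possible answer upward, and each level tries to improve on that answer through $S_i(r)$.

\subsection{Error of the Stratified Sampling Estimator}
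We first record some standard error profiles.

\begin{lemma}\label{lem:profile}
The following are error profiles.
\begin{enumerate}
\item[(a)] If $F(\theta,U)$ has finite variance, $\sigma_i(\theta)=2\,\mathrm{Var}(\hat f_i(\theta))^{1/2}$, with $\lambda=2^{-1/2}$.
\item[(b)] If $F(\theta,\cdot)$ is $M(\theta)$-Lipschitz, $\sigma_i(\theta)=4\sqrt q\,M(\theta)2^{-i(1/2+1/q)}$.
\item[(c)] If $\EE|F(\theta,U)-f(\theta)|^p\le M(\theta)^p$ with $1<p\le2$, $\sigma_i(\theta)=16M(\theta)2^{-i(1-1/p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variance of $\hat f_i$ is $2^{-i}$ times the mean variance within the boxes, and the latter does not increase under refinement. Chebyshev's inequality gives (a). It also gives (b), since the boxes have diameter at most $2\sqrt q\,2^{-i/q}$. For independent centered variables, $\EE|\sum Y_k|^p\le2\sum\EE|Y_k|^p$ \citep{vonbahr}. Centering within the boxes costs a factor $2^p$, so $\EE|\hat f_i-f|^p\le2^{p+1}2^{-i(p-1)}M^p$. Markov's inequality gives (c).
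\end{proof}

We next bound the model error. Suppose $\|\nabla f-\nabla f(w)\|\le\ell$ on the ball of radius $h$ around $w$, and put
\[
 e(v)=\frac{f(w+hv)-f(w-hv)}{2h}-\langle\nabla f(w),v\rangle .
\]
This function is odd and $\ell$-Lipschitz on the unit ball. For $d\ge2$ and $v$ uniform on the unit sphere, the Poincar\'e inequality gives $\EE e(v)^2\le\ell^2/(d-1)$. For $d=1$ we have $|e(v)|\le\ell$. In both cases
\begin{equation}\label{eq:sphere}
 \EE\,e(v)^2\le2\ell^2/d .
\end{equation}

\begin{lemma}\label{lem:event}
Under Assumption \ref{ass} there is an event $\mcE$, of probability at least $1-\delta/(I+2)$, on which the following hold.
\begin{enumerate}
\item[(a)] Every estimate computed satisfies $|\ft_i(\theta)-f(\theta)|\le\sigma_i(\theta)$.
\item[(b)] Every trial set $S_i(w)$ with $a_i(f(w))\le D(w)$ contains a point $y$ with $f(y)\le f(w)-\frac34D(w)$.
\end{enumerate}
\end{lemma}

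\begin{proof}
Given the past, an estimate violates (a) with probability at most $e^{-R/8}$, by Hoeffding's inequality. At most $CdKR2^I$ estimates are computed.

In (b) we may assume $D(w)>0$, since $w\in S_i(w)$. Let $h$ be the largest valid radius and $\gamma=\|\nabla f(w)\|$, so that $D(w)=\gamma h$. By \eqref{eq:sphere} with $\ell=\gamma/16$ and Markov's inequality, a random basis satisfies $\sum_l e(v_l)^2\le8\ell^2$ with probability at least $3/4$. One of the $R$ bases does so, except with probability $4^{-R}$.

On the ball, $f\le f(w)+\frac{17}{16}\gamma h$. Hence \eqref{eq:a} gives $\sigma_i\le3\gamma h/(B\sqrt d)$ there. If (a) holds, then for the basis just found
\[
 \|\hat g-\nabla f(w)\|\le\sqrt8\,\gamma/16+3\gamma/B\le\gamma/5 .
\]
Therefore $\langle\nabla f(w),\hat g\rangle/\|\hat g\|\ge0.97\gamma$, and the trial point decreases $f$ by at least $(0.97-\frac1{16})\gamma h\ge\frac34D(w)$. The total failure probability is at most $CdKR2^Ie^{-R/8}+2^{I+2}4^{-R}$, which is at most $\delta/(I+2)$ when $C_0$ is large.
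\end{proof}

\subsection{Convergence}
Everything in this subsection is deterministic on $\mcE$. If two candidates of a level-$j$ cycle satisfy $m(y')\le m(y)$, then
\begin{equation}\label{eq:compare}
 f(y')\le f(y)+3a_j(f(y))/B .
\end{equation}
Indeed, if $s=f(y')-f(y)>0$, then \eqref{eq:a} with $t=f(y)$ gives $s\le(2a_j(t)+s)/B$.

A single comparison may thus increase $f$. The next lemma shows that these losses do not accumulate, however many cycles are run. The \emph{successors} of a level-$i$ cycle are its end point and the starting points of all later level-$i$ cycles.

\begin{lemma}\label{lem:relapse}
On $\mcE$, consider a level-$i$ cycle with starting point $x$, proposal $r$, and end point $z$.
\begin{enumerate}
\item[(a)] For every candidate $y$, all successors have value at most $f(y)+a_i(f(y))/20$.
\item[(b)] If $w\in\{x,r\}$ and $a_i(f(w))\le D(w)$, all successors have value at most $f(w)-D(w)/2$.
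\end{enumerate}
In particular,
\begin{equation}\label{eq:star}
 D(w)\le\max\{a_i(f(w)),\ 2(f(w)-f(z))\}\qquad\text{for }w\in\{x,r\}.
\end{equation}
\end{lemma}

\begin{proof}
(a) Put $t=f(y)$ and $A=a_i(t)$, which we may assume finite. Passing from $y$ to $z$ takes one application of \eqref{eq:compare}. To reach a later level-$i$ cycle, follow the tree up to the least common ancestor and then down.

On the way up, the end point of a child is a candidate of its parent. At the common ancestor, the end point of the first child is the starting point of the second. On the way down, we either keep the starting point, or replace it by the end point of a first child, among whose candidates it appears. Altogether \eqref{eq:compare} is applied at most twice for each level $j\ge i$.

If the current value is at most $t+s$ with $s\ge0$, an application at level $j$ adds at most
\[
 3a_j(t+s)/B\le3\lambda^{j-i}(A+s)/B .
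\]
So it multiplies $A+s$ by at most $1+3\lambda^{j-i}/B$. The product of all these factors is at most $\exp\{6/(B(1-\lambda))\}=e^{0.03}<21/20$.

(b) Apply (a) to the point $y$ of Lemma \ref{lem:event}(b), and use $a_i(f(y))\le a_i(f(w))\le D(w)$.
\end{proof}

Fix $\rho>0$. Call a level-$i$ cycle \emph{quiet} if
\[
 a_i(f(x))\le\rho\qquad\text{and}\qquad f(z)\ge f(x)-\rho .
\]
By \eqref{eq:star}, a quiet cycle starts at a point with $D(x)\le2\rho$. The algorithm cannot tell which cycles are quiet. The purpose of Line \ref{line:report} is to make this unnecessary.

\begin{lemma}\label{lem:quiet}
On $\mcE$, if the selected path contains a quiet cycle, then $D(\hat\theta)\le5\rho$.
\end{lemma}

\begin{proof}
Let the quiet cycle have level $i$, and shift and scale $F$ so that $f(x)=0$ and $\rho=1$. Put $b=1/B\le1/200$. By \eqref{eq:a}, for $j\ge i$ we have $a_j(s)\le\lambda^{j-i}(1+s_+)$, and a level-$j$ score of a point $y$ has error at most $b(1+f(y)_+)$.

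\emph{The report at level $i$.} If it is $x$, then $f(x)=0$ and $D(x)\le2$. Otherwise $m(r)\le2m(x)-m(z)\le1+3b$. This gives $f(r)\le(1+4b)/(1-b)\le1.1$, and then $D(r)\le4.2$ by \eqref{eq:star}.

\emph{The reports at levels $j>i$.} The proposal $r_j$ on the selected path is the report from level $j-1$. Either it is passed on unchanged, or it is replaced by the starting point $x_j$. A replacement requires
\begin{equation}\label{eq:replace}
 m(r_j)-m(x_j)>m(x_j)-m(z_j)\ge0,
\end{equation}
where $z_j$ is the end point. By \eqref{eq:compare}, it therefore multiplies $1+f(\text{report})_+$ by at most $1+3b\lambda^{j-i}$. Since $2.1e^{0.015}<2.2$, all reports from level $i$ upward have value at most $1.2$.

It remains to bound $D(x_j)$ when a replacement occurs. By \eqref{eq:compare}, $f(z_j)\le1.3$, so each score in \eqref{eq:replace} has error at most $0.012$. The point $x_j$ also starts a level-$i$ cycle, which is the quiet cycle or an earlier one. If $f(x_j)<0$, Lemma \ref{lem:relapse}(a) gives $0=f(x)\le f(x_j)+1/20$. So $f(x_j)\ge-1/20$ in all cases, and \eqref{eq:replace} yields
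\[
 f(x_j)-f(z_j)\le f(r_j)-f(x_j)+0.05\le1.3 .
\]
Now \eqref{eq:star} gives $D(x_j)\le2.6$.
\end{proof}

\subsection{Complexity}
We now charge the part of the tree that is not quiet to the informed method. A level-$i$ cycle with starting point $x$ is
\begin{itemize}
\item \emph{adequate} if $n_\rho(x)\le2^i$, that is, if $a_i(f(x))\le D_\rho(x)$;
\item \emph{productive} if it is adequate and not quiet;
\item \emph{critical} if it is productive, and either $i=0$ or one of its children is not adequate.
\end{itemize}
On $\mcE$, every successor $y$ of a productive cycle satisfies
\begin{equation}\label{eq:productive}
 f(y)\le f(x)-D_\rho(x)/2 .
\end{equation}
If $D(x)\ge\rho$, this is Lemma \ref{lem:relapse}(b). Otherwise $a_i(f(x))\le\rho$ and hence $f(z)<f(x)-\rho$, and we apply Lemma \ref{lem:relapse}(a) to $z$.

\begin{lemma}\label{lem:count}
On $\mcE$, there are at most $5N^*(\rho)/2^i$ critical cycles at level $i$.
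\end{lemma}

\begin{proof}
Write $N^*=N^*(\rho)$ and $t_0=f(\theta_0)$. A critical cycle has type A if $i=0$ or its first child is not adequate, and type B otherwise. Fix a type, and let $x_1,x_2,\dots$ be the starting points of the critical level-$i$ cycles of that type, in order. Put $a=a_i$ for type A and $a=a_{i-1}$ for type B. In both cases $a(f(x_k))\le D_\rho(x_k)$, so $a$ is finite.

By \eqref{eq:productive}, $f(x_{k+1})\le\psi(f(x_k))$, where $\psi(t)=t-a(t)/2$. The map $\psi$ is increasing because $a$ is $1$-Lipschitz. Since $a$ is also nondecreasing, for every $t$,
\begin{equation}\label{eq:drop}
 f(x_k)\le t+\tfrac1{20}a(t)\quad\Longrightarrow\quad f(x_l)\le t-\tfrac9{20}a(t)\quad\text{for all }l>k .
\end{equation}
The first cycle of every level starts at $\theta_0$. By Lemma \ref{lem:relapse}(a), the premise of \eqref{eq:drop} therefore holds for $k=1$ and $t=t_0$.

\emph{Type A.} Here $n_\rho(x_k)\ge2^i$. By \eqref{eq:productive} and \eqref{eq:drop}, the points $x_2,x_3,\dots$ form a descent sequence. There are thus at most $1+N^*/2^i$ cycles of type A.

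\emph{Type B.} Let $y_k$ be the starting point of the second child, which is not adequate. Then $n_\rho(y_k)\ge2^i$ and $D_\rho(y_k)<a(f(y_k))$. Lemma \ref{lem:relapse}(a) at level $i-1$ gives
\[
 f(y_k)\le f(x_k)+\tfrac1{20}a(f(x_k)),\qquad f(x_{k+1})\le f(y_k)+\tfrac1{20}a(f(y_k)).
\]
By the first inequality, the conclusion of \eqref{eq:drop} implies $f(y_l)\le t-\frac25a(t)$. Taking $t=t_0$ shows that $f(y_l)\le t_0$ for $l\ge2$. By the second inequality we may also take $t=f(y_k)$, with $k+1$ in place of $k$. This gives
\[
 f(y_{k+2})\le f(y_k)-\tfrac25a(f(y_k))\le f(y_k)-D_\rho(y_k)/4 .
\]
So $(y_2,y_4,\dots)$ and $(y_3,y_5,\dots)$ are descent sequences, and there are at most $1+2N^*/2^i$ cycles of type B.

It remains to show that $2^i\le N^*$ whenever level $i$ has a critical cycle. This is clear if $2^i\le n_\rho(\theta_0)$, since $\theta_0$ alone is a descent sequence. Otherwise $i\ge1$ and $a_{i-1}(t_0)\le D_\rho(\theta_0)$. Apply Lemma \ref{lem:relapse} to the first level-$(i-1)$ cycle, using part (b) if $D(\theta_0)\ge\rho$ and part (a) if not. It shows that all level-$(i-1)$ cycles start at height at most $t_0+\rho$. One of them is not adequate, and its starting point alone is a descent sequence of cost at least $2^i$.
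\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. NEST-DF uses at most $CdKR^2(I+1)2^I$ samples. For every error profile and every $\rho>0$,
\begin{equation}\label{eq:main}
 \PP\{D(\hat\theta)>5\rho\}\le\delta+\frac{5(I+1)N^*(\rho)}{2^I}.
\end{equation}
Moreover, if $2^I>5(I+1)N^*(\rho)$, then with probability at least $1-\delta$ some cycle starts at a point with $D\le2\rho$.
\end{theorem}

\begin{proof}
Apart from its children, a level-$i$ cycle computes at most $CdKR$ estimates of $R2^i$ samples each. Summing over the tree gives the cost.

We may assume $2^I>5(I+1)N^*(\rho)$, since \eqref{eq:main} is trivial otherwise. Then the root is adequate. A branch with no quiet cycle must contain a critical one: the root is productive, and a productive cycle that is not critical has adequate children, so the next cycle on the branch is productive too.

Let $Z_i$ be the number of critical cycles at level $i$. Whether a cycle is critical is settled when it ends, and the coins of its ancestors are tossed afterwards. So a given level-$i$ cycle lies on the selected path with probability $2^{i-I}$, independently of whether it is critical. By Lemmas \ref{lem:quiet} and \ref{lem:count}, and since $Z_i\le2^{I-i}$ always,
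\[
 \PP\{D(\hat\theta)>5\rho\}\le\PP(\mcE^c)+\sum_{i=0}^I2^{i-I}\,\EE Z_i\le(I+2)\PP(\mcE^c)+\frac{5(I+1)N^*(\rho)}{2^I}.
\]
Lemma \ref{lem:event} now gives \eqref{eq:main}.

Finally, on $\mcE$ at most $\sum_i2^iZ_i<2^I$ branches contain a critical cycle. Some branch therefore contains a quiet cycle, whose starting point has $D\le2\rho$.
\end{proof}

\begin{remark}
The proof uses the estimator only through Assumption \ref{ass} and its cost $2^i$. The theorem thus holds equally for plain MC, for other variance reduction methods, and for biased estimators that have an error profile.
\end{remark}

The next corollary evaluates $N^*$ in three settings. The algorithm is the same in all of them.

\begin{corollary}\label{cor:rates}
Let $\nabla f$ be $L$-Lipschitz and $\Delta=f(\theta_0)-\inf f<\infty$. Let $\rho=\epsilon^2/(160L)$, and suppose that $2^{-K}\le\epsilon/(16L)$ and $2^K\ge\sqrt{L\Delta+\epsilon^2}/L$. Then $D(\theta)\le5\rho$ implies $\|\nabla f(\theta)\|\le\epsilon$, and the following bounds hold.
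\begin{enumerate}
\item[(a)] If $\sigma_i(\theta)=M2^{-\alpha i}$ is an error profile, with $\alpha>0$, then for a constant $C_\alpha$ depending only on $\alpha$,
\[
 N^*(\rho)\le C_\alpha\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big(1+\Big(\frac{\sqrt d\,LM}{\epsilon^2}\Big)^{1/\alpha}\Big).
\]
\item[(b)] Suppose in addition that $\mathrm{dist}(f(\theta),V)^\vartheta\le\Gamma\|\nabla f(\theta)\|$ on $\{f\le f(\theta_0)+1\}$, for a finite set $V$ and some $\vartheta\in[\frac12,1]$. Then $N^*(\rho)=\mcO(\epsilon^{-(2+2/\alpha-1/\vartheta)})$ as $\epsilon\to0$.
\item[(c)] Suppose instead that $\|\nabla f\|^2\ge(2L/\kappa)(f-\inf f)$ with $\kappa\ge1$, and that the standard deviation of $F(\theta,U)$ is at most $M(f(\theta)-\inf f)$. Then $N^*(\rho)\le C\kappa(1+d\kappa^2M^2)\log(2+L\Delta/\epsilon^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every grid radius up to $\|\nabla f(\theta)\|/(16L)$ is valid. If $\|\nabla f(\theta)\|>\epsilon$, there is thus a valid radius of at least $\epsilon/(32L)$, and $D(\theta)>5\rho$. On $\{f\le f(\theta_0)+\rho\}$ we have $\|\nabla f\|^2\le2L(\Delta+\rho)$, so the upper end of the grid imposes no restriction there. On this set, therefore,
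\begin{equation}\label{eq:Dlower}
 D_\rho(\theta)\ge\max\{\epsilon,\|\nabla f(\theta)\|\}^2/(160L).
\end{equation}

(a) A descent sequence has at most $5+4\Delta/\rho$ points. Since $a_i\le B\sqrt d\,M2^{-\alpha i}$, each has $n_\rho\le1+2(B\sqrt d\,M/D_\rho)^{1/\alpha}$, and $D_\rho\ge\rho$.

(b) Group the points of a descent sequence according to $\gamma\le\max\{\epsilon,\|\nabla f\|\}<2\gamma$, where $\gamma=\epsilon,2\epsilon,4\epsilon,\dots$ stays bounded. By \eqref{eq:Dlower}, the values of $f$ within a group are $\gamma^2/(640L)$-separated. They lie within $(2\Gamma\gamma)^{1/\vartheta}$ of $V$. So the group has $\mcO(\gamma^{1/\vartheta-2})$ points, each of cost $\mcO(\gamma^{-2/\alpha})$. Summing over $\gamma$ proves the claim.

(c) Put $s(\theta)=f(\theta)-\inf f$ and use the profile $\sigma_i=2Ms\,2^{-i/2}$. By \eqref{eq:Dlower}, $D_\rho\ge s/(80\kappa)$. If $2^{i/2}\ge160B\sqrt d\,\kappa M$, then $a_i(f(\theta))\le s(\theta)/(80\kappa)$. Hence $n_\rho\le C(1+d\kappa^2M^2)$. Each step of a descent sequence multiplies $s$ by at most $1-1/(320\kappa)$ and lowers it by at least $\rho/4$. The sequence therefore has at most $C\kappa\log(2+\Delta/\rho)$ points.
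\end{proof}

When $\{f\le f(\theta_0)+1\}$ is compact, the condition in (b) holds with $\vartheta=1/2$ for Morse functions and with $\vartheta=1$ for convex functions. Saddle points and multiple local minima are allowed.

\subsection{Comparison with SASTRO-DF}
Table \ref{tab} lists the exponents that follow from Theorem \ref{thm:main}, Lemma \ref{lem:profile}, and Corollary \ref{cor:rates}. The third row corresponds to variance rates that \citet{amici} derive for unbounded inputs. A finite-difference method tuned to one row could also reach the exponent of that row. The point is that NEST-DF reaches all of them without being told which applies. Its guarantee also concerns the returned point, whereas the earlier bounds count samples until the first $\epsilon$-stationary iterate.

\begin{table}[ht]
\centering\small
\caption{Exponents of $1/\epsilon$ in the sample complexity, omitting logarithms and arbitrarily small terms. In all rows $f$ is bounded below with Lipschitz gradient, and the noise condition holds uniformly in $\theta$. The earlier bounds are those of \citet{amici}. In the first row, \citet{ha} obtain $6$ for sub-exponential noise.}\label{tab}
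\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Further condition on $f$ & Noise & Earlier & NEST-DF\\
\midrule
None & Bounded variance & $8$ & $6$\\
None & Lipschitz in $u$ & $\frac{8q+4}{q+2}$ & $\frac{6q+4}{q+2}$\\
None & Estimator variance $n^{-1-1/q+o(1)}$ & $\frac{8q+2}{q+1}$ & $\frac{6q+2}{q+1}$\\
None & Bounded $p$-th moment, $1<p<2$ & -- & $2+\frac{2p}{p-1}$\\
Morse, coercive & Lipschitz in $u$ & $\frac{8q+4}{q+2}$ & $\frac{4q}{q+2}$\\
As in Corollary \ref{cor:rates}(c) & Proportional to $f-\inf f$ & -- & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implementation}\label{sec:impl}
\noindent
The inputs $I$, $K$, and $\delta$ can be removed. Run NEST-DF from $\theta_0$ with depths $I=2,3,\dots$, taking $K=I^2$ and $\delta=I^{-2}$, and let $\hat\theta_I$ be the outputs.

\begin{corollary}
Let $f$ be bounded below with Lipschitz gradient, and let $M2^{-\alpha i}$ be an error profile. Put $\nu=2+2/\alpha$, or $\nu=2+2/\alpha-1/\vartheta$ under the condition of Corollary \ref{cor:rates}(b). Almost surely, for all sufficiently small $\epsilon$, every output produced after $\mcO(\epsilon^{-\nu}\log^8(1/\epsilon))$ samples satisfies $\|\nabla f(\hat\theta_I)\|\le\epsilon$.
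\end{corollary}

\begin{proof}
Let $\epsilon_I=(I^32^{-I})^{1/\nu}$. For large $I$, the conditions on $K$ in Corollary \ref{cor:rates} hold with $\epsilon=\epsilon_I$. Then \eqref{eq:main} gives $\PP\{\|\nabla f(\hat\theta_I)\|>\epsilon_I\}=\mcO(I^{-2})$, and the Borel--Cantelli lemma applies. The runs up to depth $I$ use $\mcO(I^52^I)$ samples. The first large $I$ with $\epsilon_I\le\epsilon$ has $2^I=\mcO(\epsilon^{-\nu}\log^3(1/\epsilon))$.
\end{proof}

\subsection{Stopping with a certificate}
So far the algorithm does not know how good its output is. We now determine the cost of that knowledge. Let $\mathcal P(L,\sigma)$ be the class of $F$ such that $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and $\mathrm{Var}\,F(\theta,U)\le\sigma^2$ for all $\theta$.

Consider any randomized procedure that is given $L$, $\sigma$, and $\epsilon$, and chooses its queries $(\theta,u)$ adaptively. Call it \emph{reliable} if, for every $F\in\mathcal P(L,\sigma)$, it stops almost surely and returns a point with $\|\nabla f\|\le\epsilon$ with probability at least $0.9$. Let $T$ be the number of samples it uses.

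\begin{theorem}\label{thm:stop}
\begin{enumerate}
\item[(a)] If $\epsilon^2\le c\sigma L$, every reliable procedure has $\EE T\ge c\,d\sigma^2L^2\epsilon^{-4}$ on the noiseless problem $F(\theta,u)=L\|\theta\|^2/4$. This remains true if reliability is only required when every $F(\theta,\cdot)$ is smooth.
\item[(b)] Let $\epsilon'=\epsilon/100$ and $\rho=\epsilon'^2/(160L)$, and fix $K$ with $2^{-K}\le\epsilon'/(16L)\le2^K$. There is a reliable procedure such that, for every $F\in\mathcal P(L,\sigma)$ and every error profile,
\[
 \EE T=\tilde\mcO\big(dN^*(\rho)+d\sigma^2L^2\epsilon^{-4}\big).
\]
Here $\tilde\mcO$ hides a factor $K$ and powers of $\log(2dKN^*(\rho))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We hide a change of $f$ in a rare event, as in \citet{bahadur}. Let $f_0=L\|\theta\|^2/4$. Let $\chi:\RR^d\to[0,1]$ be a fixed smooth radial cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For a unit vector $v$ put
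\[
 \phi_v(\theta)=3\epsilon\langle v,\theta\rangle\chi(\theta/h),\qquad h=C_1\epsilon/L .
\]
For a large absolute constant $C_1\ge2$, the gradient of $\phi_v$ is $L/2$-Lipschitz. Wherever $\|\nabla f_0\|\le\epsilon$ we have $\|\theta\|\le h$, and so $\|\nabla(f_0+\phi_v)\|\ge2\epsilon$.

Let $\pi(\theta)=2\phi_v(\theta)^2/\sigma^2$, which is at most $1$ when $c$ is small. For $\pi\in(0,1]$, rescaling a fixed bump gives a smooth $1$-periodic function $b_\pi$ that vanishes outside $[0,\pi]+\mathbb Z$, has mean $1$, and has mean square at most $2/\pi$. Put $b_0=0$, and for $\xi\in[0,1]$ define
\[
 F_{v,\xi}(\theta,u)=f_0(\theta)+\phi_v(\theta)\,b_{\pi(\theta)}(u_1+\xi).
\]
This function is smooth in $u$, has mean $f_0+\phi_v$, and has variance at most $\sigma^2$. So it belongs to $\mathcal P(L,\sigma)$.

Run the procedure on $f_0$, and draw $v$ and $\xi$ uniformly and independently of the run. A given query has a different answer under $F_{v,\xi}$ with probability at most $\EE_v\pi(\theta)\le72\epsilon^2h^2/(d\sigma^2)$. If no answer differs, the run on $F_{v,\xi}$ with the same internal randomness has the same output. That output cannot be correct for both problems. Hence some answer differs with probability at least $0.8$, and $72\epsilon^2h^2\,\EE T/(d\sigma^2)\ge0.8$.

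(b) We first build a test for a point $w$ with gradient $g$. Let $h=\epsilon'/L$ and draw $v$ uniformly on the unit sphere. Let $Y$ be the central difference quotient at $w\pm hv$, computed with $\lceil d\sigma^2/(h\epsilon')^2\rceil$ plain MC samples at each point. By \eqref{eq:sphere} with $\ell=\epsilon'$,
\[
 \EE(Y-\langle g,v\rangle)^2\le4\epsilon'^2/d .
\]
Call the draw \emph{large} if $|Y|\ge\epsilon/(4\sqrt d)$.

If $\|g\|\le\epsilon'$, a draw is large with probability at most $0.02$, by Markov's inequality. Suppose now that $\|g\|>\epsilon$. Since $\EE\langle g,v\rangle^4\le3\|g\|^4/d^2$, the Paley--Zygmund inequality gives $|\langle g,v\rangle|\ge\epsilon/(2\sqrt d)$ with probability at least $3/16$. The draw is then large with probability at least $3/16-0.0064>0.18$. The test accepts $w$ if fewer than one tenth of $\lceil C\log(1/\eta)\rceil$ independent draws are large. In each of the two cases it errs with probability at most $\eta$.

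Run NEST-DF independently with depths $I=1,2,\dots$ and $\delta=1/40$. Test each output with $\eta=1/(20I^2)$, and stop at the first acceptance. The probability of ever accepting a point with $\|g\|>\epsilon$ is at most $\sum_I1/(20I^2)<0.1$.

By Lemma \ref{lem:profile}(a), there is a profile with $N^*(\rho)<\infty$. For any such profile, let $I_0$ be the first depth with $5(I_0+1)N^*(\rho)\le2^{I_0}/40$. As in Corollary \ref{cor:rates}, $D\le5\rho$ implies $\|g\|\le\epsilon'$. So by Theorem \ref{thm:main}, each depth $I\ge I_0$ that is reached ends the procedure with probability at least $0.9$. The procedure therefore stops almost surely. The cost of depth $I$ is at most
\[
 CdKR^2(I+1)2^I+C\log(2I)\,(1+d\sigma^2L^2\epsilon^{-4}),
\]
and depth $I_0+k$ is reached with probability at most $10^{-k}$. Summing proves the bound.
\end{proof}

On the quadratic in (a), Corollary \ref{cor:rates}(c) with $M=0$ shows that NEST-DF returns an $\epsilon$-stationary point after a number of samples polylogarithmic in $1/\epsilon$. Finding the point is thus far cheaper than certifying it. On the other hand, the certificate is paid for only a logarithmic number of times. It leaves the exponent in the second row of Table \ref{tab} unchanged for all $q\ge2$.

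\section{Conclusions}\label{sec:concl}
\noindent
We have shown that a stratified derivative-free method can match, instance by instance and up to logarithmic factors, the worst-case cost of a method that is told the right radius and sample size at every step. It needs a continuously differentiable objective and geometrically decaying error quantiles, and it makes no attempt to verify its estimates. When a guarantee at termination is required under a variance bound, its price is additive and is determined up to logarithms.

The results have limitations. The benchmark $N^*$ is the cost of a specific informed method, and we do not prove that it is a lower bound for all algorithms. It measures noise over entire sublevel sets, and we do not know whether a purely pointwise version can be matched. The budget needed for the returned point grows like the inverse failure probability, although the dependence is logarithmic for visiting a good point. The constants are large, and we report no numerical experiments. Reducing the logarithmic overhead, and extending the analysis to common random numbers, are natural next steps.

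\end{document}
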